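# On Paracontractions in Polynomial Norms with Application to Certifying the Convergence of Matrix Products

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The finite families of real or complex matrices which are paracontracting in a common smooth, strictly convex norm are characterized. They are exactly the finite families all of whose left and right infinite products converge. For such a family the norm can be chosen to be a root of a homogeneous polynomial in the real coordinates, arbitrarily close to any given norm in which the matrices are nonexpansive. As an application, convergence of all left and right products of a finite family is shown to be equivalent to the feasibility of some member of an explicit hierarchy of semidefinite programs.

## INTRODUCTION

Two lines of work meet in this paper: (1) the convergence theory of paracontracting matrices (see Elsner, Koltracht, and Neumann [6]), and (2) the construction of polynomial Lyapunov functions for matrix products which tend to zero (see [1, 7–9]).

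A matrix $P$ is *paracontracting* in a norm if $\|Px\|<\|x\|$ whenever $Px\ne x$. Theorem 2 of [6] proves the convergence, for regulated sequences $\{j_i\}$, of the asynchronous iteration

$$x_{i+r_i}=\alpha_{j_i}x_{i+r_i-1}+(1-\alpha_{j_i})P_{j_i}x_i .$$

It assumes that $P_1,\dots,P_n$ are paracontracting in one smooth, strictly convex norm. Smoothness enters the proof only through a consequence, namely that the adjoints are paracontracting too. We ask whether this consequence is really weaker than the assumption. Which families admit a smooth norm, and how regular can that norm be made?

Without smoothness the answer is known. A finite family is paracontracting in some norm if and only if all its left infinite products converge, a property studied by Daubechies and Lagarias [5]. The existence of the norm was proved by Beyn and Elsner [3] under a continuity hypothesis, and in general by Vladimirov, Elsner, and Beyn [12]. Vladimirov [11] showed that the right products then converge as well exactly when certain pairs of subspaces are complementary. These results do not supply a smooth norm.

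Call a norm *polynomial* if, for some even $d$, its $d$th power is a polynomial in the real coordinates. Such a norm is strictly convex, and it is real analytic away from the origin. Polynomial norms are dense among all norms (Ahmadi, de Klerk, and Hall [1]). Hence a family of joint spectral radius less than one contracts in a polynomial norm. Parrilo and Jadbabaie [9] give semidefinite certificates in that case. These arguments use the margin in a strict contraction, and there is no margin once one of the matrices fixes a nonzero vector.

Theorems 1 and 2 show that a polynomial norm nevertheless exists for every finite family whose left and right products all converge. To our knowledge, even the existence of a differentiable norm is new. Section 1 describes the obstacles, Section 2 contains the construction, and Section 3 derives the semidefinite certificates. No upper bound on the degree is obtained.

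## 1. SMOOTH NORMS NEAR A COMMON FIXED VECTOR

Let $P_1,\dots,P_n$ act on $V=\mathbb R^k$ or $\mathbb C^k$. For $J\subseteq[n]=\{1,\dots,n\}$ put

$$M_J=\bigcap_{j\in J}\ker(I-P_j),\qquad N_J=\sum_{j\in J}\operatorname{range}(I-P_j).$$

Following [11], the family is *transversal* if $V=M_J\oplus N_J$ for every $J$. It is *paracontractive* if all its members are paracontracting in some common norm. A *trajectory* is a sequence with $x_i=P_{j_i}x_{i-1}$, and a *form* is a homogeneous polynomial. We use the following facts, which hold over either field.

**(F1)** Every trajectory of a paracontractive family converges to a vector fixed by each matrix that is used infinitely often [6, Theorem 1].

**(F2)** If the family is paracontracting in a smooth norm, the adjoint family is paracontractive. If both families are paracontractive, the original one is transversal [6, Lemmas 3 and 2].

**(F3)** A finite family is paracontractive if and only if all its left infinite products converge, and if and only if $x_i-x_{i-1}\to0$ along every trajectory [12].

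For a paracontractive family, (F1) shows that cyclic application of the $P_j$, $j\in J$, takes $x$ to a limit in $M_J\cap(x+N_J)$. Thus $M_J+N_J=V$.

Now let $F$ be differentiable at $p\in M_J$, with $F\circ P_j\le F$ for $j\in J$. Each $F-F\circ P_j$ has a minimum at $p$, so

$$DF(p)z=0\qquad(z\in N_J).\tag{1}$$

If $F$ is homogeneous of positive degree, and positive and differentiable off the origin, Euler's identity gives $M_J\cap N_J=\{0\}$. So transversality is necessary for a smooth norm.

The equations (1) must hold exactly, and approximation of a norm generally destroys them. Nor can one rely on positive curvature to keep a corrected norm convex, as the next result shows. Its proof adapts the compactness argument used for degree lower bounds in [7]; see also [2].

**PROPOSITION 1.** *For every $m$ there is a transversal, paracontractive pair of real $3\times3$ matrices with the following property. Every norm which is $C^m$ near $p=(1,0,0)$, and in which both matrices are nonexpansive, satisfies $\|(1,z)\|=\|p\|+o(|z|^m)$.*

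*Proof.* Let $A_1z=(-z_2,z_1)$ and $A_2z=(z_1,z_1)$. Suppose that $q$ is a convex form of degree $l\ge1$ with $q\circ A_j\le q$ for $j=1,2$. Since $A_1^4=I$, we have $q\circ A_1=q$, so $q(1,-1)=q(1,1)\le q(1,t)$. By convexity $q(1,t)$ is constant on $[-1,1]$. Hence $q=az_1^l$, and invariance under $A_1$ gives $q=0$.

By compactness there is $\lambda\in(0,1)$ such that no nonzero convex form of degree $1,\dots,m$ satisfies $q\circ(\lambda A_j)\le q$ for both $j$. The matrices $P_j=1\oplus\lambda A_j$ are transversal and paracontracting in $|y|+\|z\|_\infty$. Given a norm as in the statement, let $h(z)=\|(1,z)\|-\|p\|$. A first nonzero Taylor term of $h$, of degree $l\le m$, would equal $\lim_{t\downarrow0}t^{-l}h(tz)$. It would therefore be one of the excluded forms. ∎

## 2. MAIN RESULTS

**THEOREM 1.** *Let $P_1,\dots,P_n$ be a transversal, paracontractive family of real or complex matrices. Every norm in which they are nonexpansive is a limit, uniformly on bounded sets, of polynomial norms in which they are paracontracting.*

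The proof rests on four lemmas. We choose a suitable polyhedral norm and, as is customary in the strictly contracting case (see [8]), replace the maximum by a sum of high powers. We then cancel the unwanted Taylor terms along all the $M_J$ by an exponentially small correction. Forms already constructed for subfamilies are used to show that the correction preserves convexity and paracontraction.

Until the proof of Theorem 1 we regard $V$ as a real space, with Euclidean norm $|\cdot|$. We fix a norm $\|\cdot\|$ in which the $P_j$ are paracontracting, and a number $\delta\in(0,1)$. Adjoining a zero matrix preserves the hypotheses, so we assume $P_n=0$. The letter $c$ denotes positive constants which may change between occurrences.

Let $E_J$ be the projection on $M_J$ along $N_J$, and put

$$Z_J=I-E_J,\qquad E_J(t)=E_J+tZ_J .$$

Then $E_\emptyset=I$, $E_{[n]}=0$, and

$$P_jE_K=E_KP_j=E_K\quad(j\in K),\qquad E_JE_K=E_KE_J=E_K\quad(J\subseteq K).$$

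By Section 1, $E_J$ is a limit of products of the $P_j$, so it is nonexpansive. It is paracontracting because $\|E_Jx\|\le\|P_jx\|$ for $j\in J$.

**LEMMA 1.** *There are $\theta_0\in(0,1)$ and a finite set $\Xi$ of linear functionals such that $\nu(x)=\max_{\xi\in\Xi}|\xi(x)|$ lies between $(1-\delta)\|x\|$ and $(1+\delta)\|x\|$, and, for each $\xi\in\Xi$ and each $j$,*

$$\xi P_j=\xi\qquad\text{or}\qquad|\xi(P_jx)|\le\theta_0\nu(x)\ \text{ for all }x.\tag{2}$$

*Proof.* Choose $\lambda_n,\dots,\lambda_0\in(1,1+\delta)$, in this order, so that for $j\notin J$ and $x\ne0$,

$$\lambda_{|J|}\|E_JP_jx\|<\max\{\|x\|,\ \lambda_{|J|+1}\|E_{J\cup\{j\}}x\|\}.$$

This is possible by compactness. Indeed, the inequality holds with $1$ in place of $\lambda_{|J|}$, since $\|E_JP_jx\|=\|x\|$ forces $x\in M_{J\cup\{j\}}$.

Put $\mu(x)=\max_J\lambda_{|J|}\|E_Jx\|$. There is $\kappa\in(0,1)$ such that $\lambda_{|J|}\|E_JP_jx\|\le\kappa\mu(x)$ whenever $j\notin J$. Take $\max\{\kappa,1-\delta\}<\kappa'<1$ and finitely many functionals $\eta$ of norm at most one with $\max_\eta|\eta(x)|\ge\kappa'\|x\|$. Let $\Xi$ consist of all $\lambda_{|J|}\eta E_J$. Then $\kappa'\mu\le\nu\le\mu$, and (2) holds with $\theta_0=\kappa/\kappa'$. ∎

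Extend all linear maps and polynomials to the complexification $V_{\mathbb C}$, and define $\nu$ there by the same formula. Multiplying $x$ by a unit scalar and taking its real part shows that (2) remains true. In particular, all $P_j$ and $E_J$ are $\nu$-nonexpansive.

Write $J(\xi)=\{j:\xi P_j=\xi\}$. If $J\subseteq J(\xi)$, then $\xi E_J=\xi$. Otherwise (2) gives $|\xi(E_Jx)|\le\theta_0\nu(x)$.

Fix $\theta\in(\theta_0,1)$ and put $\tau=(\theta-\theta_0)/2$. Let $\mathcal T_J$ consist of the linear maps $T$ of $V_{\mathbb C}$ such that $TE_J=E_JT=E_J$ and

$$|\xi(Tx)|\le\theta\nu(x)\quad\text{for all }x,\text{ whenever }J\not\subseteq J(\xi).$$

Such a map fixes the remaining functionals in $\Xi$, so it is $\nu$-nonexpansive. It preserves the complexification $N_K^{\mathbb C}$ for every $K\supseteq J$. Considering each $\xi$ separately gives

$$\mathcal T_J\mathcal T_L\subseteq\mathcal T_{J\cup L},\qquad \nu(Tz)\le\theta\nu(z)\quad(T\in\mathcal T_K,\ z\in N_K^{\mathbb C}).\tag{3}$$

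If $T$ is a product of $r$ members of $\mathcal T_K$, then $\nu(TZ_Kx)\le2\theta^r\nu(x)$. Therefore

$$E_K(t)T=E_K+tTZ_K\in\mathcal T_K\qquad(|t|\le\tau\theta^{-r}).\tag{4}$$

A polynomial $f$ has *$J$-degree* $l$ if $f\circ E_J(t)=t^lf$. Every polynomial decomposes uniquely into components of this kind, and the $[n]$-degree is the ordinary degree.

We shall choose positive integers $m_1,\dots,m_n$ successively. Put $m_0=2$ and $m_J=m_{|J|}$. Let $S_Jf$ be the sum of the components of $f$ of $J$-degrees $1,\dots,m_J-1$. Call $f$ *$K$-flat* if $S_Jf=0$ for every $J\subseteq K$. The $K$-flat polynomials form an algebra.

Set $f_J^*(x)=\sup_{T\in\mathcal T_J}|f(Tx)|$. A linear operator $A$ on complex polynomials has *type $J$* if it preserves $K$-degrees for all $K\supseteq J$ and

$$|Af(x)|\le c\,f_J^*(x),$$

with $c$ independent of $f$ and $x$. By (3), a product of operators of types $J$ and $L$ has type $J\cup L$. By (4) with $r=0$ and Cauchy's estimates, $S_J$ and $f\mapsto f\circ E_J$ have type $J$.

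Call $m_1,\dots,m_s$ *correctable* if there are operators

$$C_\emptyset=\mathrm{Id},\qquad C_L=\sum_{\emptyset\ne J\subseteq L}B_{L,J}S_J\quad(1\le|L|\le s),$$

with $B_{L,J}$ of type $L$, such that

$$S_J\sum_{L\subseteq K}C_L=0\qquad(J\subseteq K,\ |K|\le s).\tag{5}$$

The empty list is correctable. Finally, put $[f]_K=\sup\{|f(z)|:z\in N_K^{\mathbb C},\ \nu(z)\le1\}$.

The next proof treats proper subfamilies exactly and iterates only on terms involving the whole family. This idea is borrowed from the connected-kernel expansions of many-body theory [13].

**LEMMA 2.** *Let $m_1,\dots,m_{s-1}$ be correctable, $s\le n$. There are $c$ and $d_0$ such that every choice $m_s=d\ge d_0$ gives a correctable list with the following property. If $|K|=s$ and $f=f\circ Z_K$ is a real form of degree $d$, then there is a real $K$-flat form $G=G\circ Z_K$ of degree $d$ with*

$$[G-f]_K\le c\max_{J\subsetneq K}[S_Jf]_K .\tag{6}$$

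*Proof.* Fix $K$ with $|K|=s$. Let $S$ be the column of operators $S_J$, $\emptyset\ne J\subsetneq K$; it is empty if $s=1$. Write

$$A=\sum_{L\subsetneq K}C_L=\mathrm{Id}+BS .$$

The entries of the row $B$ are finite sums of operators whose types are subsets of $K$.

Fix $\emptyset\ne J\subsetneq K$. For $J\subseteq H\subsetneq K$ put $X_H=\sum_{L:\,L\cup J=H}S_JC_L$. Equation (5) says that $\sum_{J\subseteq H'\subseteq H}X_{H'}=0$, so all $X_H$ vanish by induction on $|H|$. Consequently

$$S_JA=\sum_{L\subsetneq K,\ L\cup J=K}S_JC_L .$$

No $L$ in this sum is empty. Hence $SA=\Gamma S$ for a square matrix $\Gamma$ of operators of type $K$, and

$$SA^a=\Gamma^aS,\qquad A^a=\mathrm{Id}+B\sum_{i=0}^{a-1}\Gamma^iS.\tag{7}$$

None of these operators depends on $m_s$.

Measure columns by their largest entry, and choose $\gamma\ge1$ with $|\Gamma u|\le\gamma u_K^*$. Choose $r\ge1$ with $\tau\theta^{-r}\ge2$, and then $d_0$ with $\gamma^r2^{-d_0}\le\frac12$.

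Suppose that all components of $u$ have $K$-degree at least $d\ge d_0$. Let $T$ be a product of $r$ members of $\mathcal T_K$. The function $t\mapsto u(E_K(t)Tx)$ vanishes to order at least $d$ at $0$. By (4), it is bounded by $u_K^*(x)$ on $|t|\le2$. The Schwarz lemma gives $|u(Tx)|\le2^{-d}u_K^*(x)$, so $|\Gamma^ru|\le\frac12u_K^*$. Since $\mathcal T_K$ is a semigroup and $\Gamma$ preserves $K$-degrees, iteration yields

$$\sum_{i\ge1}|\Gamma^iu|\le2r\gamma^r\,u_K^* .\tag{8}$$

The degrees of the $\Gamma^iu$ are bounded, so their sum is a column of polynomials.

Now set $m_s=d$, and let $\Pi f=f-S_Kf-f\circ E_K$. This operator deletes the components of $K$-degree below $d$, and $(\Pi f)_K^*\le c_df_K^*$. By (8), the entries of $R=\sum_{i\ge1}\Gamma^i\Pi$ have type $K$. The column $S$ preserves $K$-degrees and annihilates $K$-degree zero, so $S(\mathrm{Id}-S_K)=\Pi S$. Thus (7) gives

$$Q:=\lim_{a\to\infty}A^a(\mathrm{Id}-S_K)=A(\mathrm{Id}-S_K)+BRS,\qquad SQ=0 .$$

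Also $S_KQ=0$, because $S_K$ is idempotent and commutes with $A$. Define

$$C_K=Q-A=(-AS_K)S_K+BRS .$$

The operator $AS_K$ and the entries of $BR$ have type $K$. This proves correctability.

For $f$ as in the statement, $Qf=f+BSf+B\sum_{i\ge1}\Gamma^iSf$. Both its degree and its $K$-degree are $d$, so it depends only on $Z_Kx$. The maps in $\mathcal T_L$, $L\subseteq K$, preserve the ball defining $[\cdot]_K$. Hence (8) gives (6) for $Qf$, with $c$ independent of $d$. Take for $G$ the real part of $Qf$, coefficient by coefficient. The ball is invariant under conjugation, so (6) persists. ∎

We next combine convexity and monotonicity in one relation. For real polynomials, write $f\preceq_Jg$ *at* $x\in V$ if $h=g-f$ satisfies

$$D^2h(x)\ \text{is positive semidefinite},\qquad h(P_jx)\le h(x)\quad(j\in J).$$

If a real linear map $T$ commutes with the $P_j$, $j\in J$, then $f\preceq_Jg$ at $Tx$ implies $f\circ T\preceq_Jg\circ T$ at $x$.

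Put $q_K(x)=|E_Kx|^2$ on $V$, and $K_p=\{j\in K:P_jp=p\}$. We seek real forms $G_K$ which, with $W_K=q_K+G_K$, have the following properties.

**(G1)** $G_K$ is $K$-flat of degree $m_K$, satisfies $G_K=G_K\circ Z_K$, and is positive off $M_K$.

**(G2)** $G_K$ is convex, and $G_K(P_jx)<G_K(x)$ whenever $j\in K$ and $P_jx\ne x$.

**(G3)** For each $p\in V$, with $J=K_p$, there is $c>0$ such that $cW_J\preceq_JW_K$ near $p$.

These hold for $G_\emptyset=0$. Note that (G2) gives $0\preceq_KW_K$ everywhere.

**LEMMA 3.** *Assume (G1)–(G3) for all subsets of $K$. Let $p\in M_K$, and let $\Omega$ be a neighborhood of $p$ in $V_{\mathbb C}$. There are $c$ and a neighborhood $U$ of $p$ in $V$ such that*

$$f\preceq_KcW_K\quad\text{on }U$$

*for every real $K$-flat polynomial $f$, of any degree, with $|f|\le1$ on $\Omega$.*

*Proof.* We use induction on $|K|$. Write $f=f\circ E_K+g$. The first summand is invariant under the $P_j$, $j\in K$, so Cauchy's estimates give $f\circ E_K\preceq_Kcq_K\preceq_KcW_K$ near $p$. This settles the case $N_K=\{0\}$, which includes $K=\emptyset$.

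Otherwise put $m=m_K$, and let $\Sigma$ be the Euclidean unit sphere of $N_K$. Choose $\rho>1$ larger than every $|P_ju|$ with $u\in\Sigma$. For small $\eta\in(0,1)$, the open set

$$\Omega'=\{x\in V_{\mathbb C}:|E_Kx-p|<\eta,\ |Z_Kx|<\rho\}$$

satisfies $E_K(t)\Omega'\subseteq\Omega$ for all complex $t$ with $|t|\le\eta$. All components of $g$ have $K$-degree at least $m$. By the Schwarz lemma, the real $K$-flat polynomials

$$g_t=t^{-m}g\circ E_K(t),\qquad0<t\le\eta,$$

are bounded by $2\eta^{-m}$ on $\Omega'$.

Let $u\in\Sigma$ and $J=K_{p+u}\subsetneq K$. The induction hypothesis and (G3) give $g_t\preceq_JcW_K$ near $p+u$, uniformly in $f$ and $t$. For $j\in K\setminus J$, the difference $W_K-W_K\circ P_j$ is bounded below by a positive constant near $p+u$. The difference $g_t-g_t\circ P_j$ is uniformly bounded there, since $p+u$ and $p+P_ju$ lie in $\Omega'$. Increasing $c$, we obtain $g_t\preceq_KcW_K$ near $p+u$.

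By compactness one constant works at all points $y+u$ with $u\in\Sigma$ and $y\in M_K$ close to $p$. Substituting $E_K(1/t)$ and multiplying by $t^m$ gives

$$g\preceq_Kc(t^mq_K+G_K)\preceq_KcW_K\qquad\text{at }y+tu .$$

These points fill a neighborhood of $p$ apart from $M_K$, where the relation follows by continuity. ∎

**LEMMA 4.** *There are a correctable list of even integers $m_1,\dots,m_n$ and forms $G_K$ satisfying (G1)–(G3), with*

$$(1-\delta)\nu\le G_{[n]}^{1/m_n}\le(1+\delta)\nu\quad\text{on }V.\tag{9}$$

*Each $m_s$ can be taken arbitrarily large once its predecessors are fixed.*

*Proof.* Choose $0<\sigma<\min\{\delta,1-\theta\}$ and numbers $\theta+\sigma=\theta_1<\theta_2<\theta_3<1$. Suppose the construction is complete for sets of size less than $s$, and let $|K|=s$. We show that every sufficiently large common multiple $d$ of $m_0,\dots,m_{s-1}$ can serve as $m_K$. One $d$ then serves all $K$ of size $s$. In Steps 1 and 2, constants and neighborhoods are independent of $d$.

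*Step 1: definition of the form.* Let $\Xi_K=\{\xi\in\Xi:K\not\subseteq J(\xi)\}$. The other functionals vanish on $N_K$. For $\xi\in\Xi_K$ put $L=L(\xi)=K\cap J(\xi)\subsetneq K$, and define

$$\phi_\xi=\xi^{m_L}+\varepsilon\bigl(q_L^{m_L/2}+G_L\bigr),\qquad f_\xi=(\phi_\xi\circ Z_K)^{d/m_L},\qquad f=\sum_{\xi\in\Xi_K}f_\xi .$$

Here $\varepsilon>0$ is so small that $|\phi_\xi|\le(|\xi|+\sigma\nu)^{m_L}$ on $V_{\mathbb C}$. Thus

$$|f_\xi(x)|\le\bigl(|\xi(Z_Kx)|+\sigma\nu(Z_Kx)\bigr)^d.\tag{10}$$

Each $f_\xi$ is $L$-flat. On $V$ it satisfies $0\preceq_Lf_\xi$ and $f_\xi\ge(\xi Z_K)^d$.

Let $J\subsetneq K$. If $J\subseteq L(\xi)$, then $S_Jf_\xi=0$. Otherwise $J\not\subseteq J(\xi)$, and (10) gives $[S_Jf_\xi]_K\le c\theta_1^d$, because $S_J$ has type $J$. Lemma 2 therefore supplies a real $K$-flat form $G=G\circ Z_K$ of degree $d$ with

$$|G(x)-f(x)|\le c\,\theta_1^d\,\nu(Z_Kx)^d\qquad(x\in V_{\mathbb C}).\tag{11}$$

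On $N_K$ it follows that $(1-c\theta_1^d)\nu^d\le G\le c(1+\sigma)^d\nu^d$. For large $d$ this proves (G1) for $G_K=G$, and also (9) when $K=[n]$.

*Step 2: local estimates.* Write $\widetilde W_J=W_J\circ Z_K$. Fix $p\in N_K$ with $\nu(p)=1$, and let $J=K_p\subsetneq K$. We claim that on a neighborhood of $p$ in $V$, for all large $d$,

$$c\,\theta_3^d\,\widetilde W_J\preceq_JG,\qquad G\circ P_j<G\quad(j\in K\setminus J).\tag{12}$$

Since $Z_Kp=p$, the relations used below remain valid near $p$ when both sides are composed with $Z_K$.

Split $G=G'+G''$, where $G'$ is the sum of the $f_\xi$ with $J\subseteq L(\xi)$. Both $G$ and $G'$ are $J$-flat, hence so is $G''$. For every other $\xi\in\Xi_K$ there is $j\in J\setminus J(\xi)$, so $|\xi(p)|=|\xi(P_jp)|\le\theta$. By (10) and (11), $|G''|\le c\theta_2^d$ on a complex neighborhood of $p$. Lemma 3, applied to a multiple of $-G''$, gives

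$$-c\,\theta_2^d\,\widetilde W_J\preceq_JG''\quad\text{near }p.\tag{13}$$

Choose $\xi\in\Xi_K$ with $|\xi(p)|=1$. Put $L=L(\xi)$, $\phi=\phi_\xi$, and $a=d/m_L$. Then $J\subseteq L$ and $E_Lp\ne0$, so $cW_L\preceq_L\phi$ near $p$. On $V$ we have

$$D^2(\phi^a)\ge\phi^{a-1}D^2\phi,\qquad \phi^a-\phi^a\circ P_j\ge\phi^{a-1}(\phi-\phi\circ P_j)\quad(j\in L).$$

Near $p$ we also have $|\xi|\ge\theta_3$, and hence $\phi^{a-1}\ge\theta_3^d$. Therefore

$$c\,\theta_3^d\,\widetilde W_L\preceq_Lf_\xi\quad\text{near }p.\tag{14}$$

Now $L_p=J$, and every summand of $G'$ is $\succeq_J0$. So (14) and (G3) for $L$ give $c\theta_3^d\widetilde W_J\preceq_JG'$ near $p$. Since $\theta_2<\theta_3$, this and (13) prove the first part of (12).

Let $j\in K\setminus J$, and expand $G-G\circ P_j$ near $p$. A term $f_{\xi'}$ with $j\in L(\xi')$ contributes a nonnegative amount. By (2), (10), and (11), each other term, including $G-f$, contributes at least $-c\theta_2^d$. The chosen term $f_\xi$ contributes at least $c\theta_3^d$. For $j\in L$ this follows from (14) and (G2). For $j\notin L$ it follows from $f_\xi\ge\theta_3^d$ and $f_\xi\circ P_j\le\theta_2^d$. This proves (12).

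*Step 3: conclusion.* Cover the $\nu$-unit sphere of $N_K$ by finitely many of these open neighborhoods, and fix $d$ large enough for all of them. The form $G$ depends only on $Z_Kx$. Thus (12), together with (G2) for the sets $J$, proves (G2) for $G$.

Let $u$ be a point of this sphere in the neighborhood belonging to $p$, and let $J=K_p$. The second part of (12) gives $K_u=J_u$. By (G3) for $J$,

$$c\widetilde W_{K_u}\preceq_{K_u}G\quad\text{near }u.\tag{15}$$

For any $x\notin M_K$, the linear map $Z_K/\nu(Z_Kx)$ sends $x$ to such a point $u$, with $K_u=K_x$. Substituting this map multiplies $G$, and each of the two summands of $\widetilde W_{K_u}$, by a positive constant. Hence (15) holds for every $u\notin M_K$.

Finally, for $J\subsetneq K$ we have $E_J=E_K+E_JZ_K$ and $G_J\circ Z_K=G_J$. Therefore $W_J\preceq_J2(q_K+\widetilde W_J)$ everywhere. With (15) this proves (G3) off $M_K$. On $M_K$ it is trivial. ∎

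*Proof of Theorem 1.* The $P_j$ are paracontracting in the sum of the given norm and any positive multiple of a norm in which they are paracontracting. It therefore suffices to approximate the norm $\|\cdot\|$ fixed above.

Put $F=G_{[n]}$ and $d=m_n$. By (G1) and (G2), $F$ is a convex, positive definite form of even degree, and $F(P_jx)<F(x)$ whenever $P_jx\ne x$. Thus $F^{1/d}$ is a polynomial norm in which the $P_j$ are paracontracting. By Lemma 1 and (9),

$$(1-\delta)^2\|x\|\le F(x)^{1/d}\le(1+\delta)^2\|x\| .$$

In the complex case replace $F(x)$ by $(2\pi)^{-1}\int_0^{2\pi}F(e^{it}x)\,dt$. This preserves all these properties and makes $F^{1/d}$ a complex norm. As $\delta$ was arbitrary, the theorem follows. ∎

We can now answer the question of the introduction. In the next theorem, the equivalence of (a)–(c) is known [11, 12], and (d) ⇒ (b) is from [6]. The new assertion is that (a)–(c) imply (d) and (e).

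**THEOREM 2.** *For a finite family of real or complex matrices the following are equivalent:*

*(a) All left and all right infinite products converge.*

*(b) The family and the adjoint family are both paracontractive.*

*(c) The family is paracontractive and transversal.*

*(d) The family is paracontracting in a smooth norm.*

*(e) The family is paracontracting in a polynomial norm, and hence in a smooth, strictly convex norm.*

*Proof.* Taking adjoints interchanges left and right products, so (F3) gives (a) ⇔ (b). By (F2), (d) ⇒ (b) ⇒ (c). Theorem 1 gives (c) ⇒ (e), and (e) ⇒ (d) is immediate. ∎

**REMARK.** A projection which is nonexpansive in a strictly convex norm is paracontracting. Thus a smooth, strictly convex norm can be approximated by polynomial norms which keep any finite set of its nonexpansive projections nonexpansive. Finiteness is essential. Every line through the origin in $\mathbb R^2$ is the range of a projection which is nonexpansive in the $3$-norm. By (1), a smooth norm in which all these projections are nonexpansive is a multiple of the $3$-norm, and so is not polynomial.

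## 3. SEMIDEFINITE CERTIFICATES OF CONVERGENCE

The application of [6] to tomography uses relaxed orthogonal projections, for which the Euclidean norm is available. For oblique projections and other families a norm has to be found. By Theorem 2, the families meeting the hypothesis of the asynchronous theorem in [6] are exactly those satisfying (a). We now show that this condition, whenever it holds, has a sum of squares certificate.

We may again regard the matrices as real and adjoin a zero matrix. Put

$$Y_Jx=(x-P_ix)_{i\in J},\qquad w_j(x)=\prod_{J\ni j}|Y_Jx|^2 .$$

**THEOREM 3.** *Let $P_1,\dots,P_n$ be real matrices with $P_n=0$. All their left and right infinite products converge if and only if there are an even $d\ge2$, an integer $e\ge0$, and a form $F$ of degree $d$ such that*

$$w_j(x)^e\,\bigl[F(x)-F(P_jx)-|x-P_jx|^d\bigr]\tag{16}$$

*is a sum of squares of polynomials for every $j$.*

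Two published results are needed.

**(F4)** If $\mathfrak a_1,\dots,\mathfrak a_d$ are nonzero polynomial ideals generated by linear forms, then [4]

$$\mathfrak a_1\cdots\mathfrak a_d=\bigcap_{\emptyset\ne H\subseteq[d]}\Bigl(\sum_{i\in H}\mathfrak a_i\Bigr)^{|H|}.$$

**(F5)** A polynomial which is strictly positive on a compact real algebraic set agrees on that set with a sum of squares of polynomials [10].

*Proof.* Suppose that the certificate exists. The bracket in (16) vanishes where $P_jx=x$, and $w_j>0$ elsewhere, so the bracket is nonnegative. Taking $j=n$ gives $F(x)\ge|x|^d$. Along every trajectory, therefore, $\sum_i|x_i-x_{i-1}|^d\le F(x_0)$. By (F3) the family is paracontractive, and by Section 1 it is transversal. Theorem 2 gives (a).

Conversely, assume (a) and apply Lemma 4. Define even integers $b_s$ by $m_s=\sum_{t=1}^s\binom{s-1}{t-1}b_t$, choosing each $m_s$ so large that $b_s>0$. Write $b_J=b_{|J|}$ and $d=m_n$. If $P_j=I$, then (16) is zero, so fix $j$ with $P_j\ne I$. For $K\ni j$ the form

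$$\pi_K(x)=\prod_{j\in J\subseteq K}|Y_Jx|^{b_J}$$

has degree $m_K$. We claim that

$$G_K-G_K\circ P_j\ge c\,\pi_K .\tag{17}$$

Both sides are forms of degree $m_K$ in $Z_Kx$. By compactness it suffices to prove (17) near each nonzero $p\in N_K$. If $P_jp\ne p$, use (G2). Otherwise $j\in K_p\subsetneq K$, and (17) follows from (G3) and induction on $|K|$, since the additional factors of $\pi_K$ are locally bounded.

Write $\pi=\pi_{[n]}$, and note that $|x-P_jx|^d\le\pi(x)$. Let $F$ be a large multiple of $G_{[n]}$, the same for all $j$. By (17), the bracket $h$ in (16) then satisfies $h\ge\pi$.

Let $\mathfrak p_J$ be the ideal generated by the coordinates of $Y_Jx$. Its $m$th power consists of the polynomials all of whose components have $J$-degree at least $m$. For $K\ni j$, flatness gives $F-F\circ E_K\in\mathfrak p_K^{m_K}$. Substitution of $P_j$ fixes $F\circ E_K$ and preserves $K$-degrees. Also $|x-P_jx|^d\in\mathfrak p_K^d$ and $d\ge m_K$. Hence $h\in\mathfrak p_K^{m_K}$.

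Apply (F4) to the list in which each $\mathfrak p_J$, $J\ni j$, occurs $b_J$ times. A sublist whose index sets have union $K$ has sum $\mathfrak p_K$ and at most $m_K$ members. So $h\in\prod_{J\ni j}\mathfrak p_J^{b_J}$. As $h$ has degree $d=\sum_{J\ni j}b_J$, we can write

$$h(x)=\Phi\bigl((Y_Jx)_{J\ni j}\bigr),$$

where the polynomial $\Phi$ is homogeneous of degree $b_J$ in its $J$th argument. For $P_jx\ne x$ put $u(x)=(Y_Jx/|Y_Jx|)_{J\ni j}$. Then $\Phi(u(x))=h(x)/\pi(x)\ge1$.

Let $X$ consist of all tuples $(u_J)_{J\ni j}$ of unit vectors $u_J\in Y_JV$ such that, for $J\subseteq K$, the entries of $u_K$ indexed by $J$ form a multiple of $u_J$. This is a compact real algebraic set containing every $u(x)$. We show that $\Phi\ge1$ on all of $X$.

Given $u\in X$, start with $K(1)=[n]$. As long as $j\in K(t)$, choose $x_t$ with $Y_{K(t)}x_t=u_{K(t)}$ and set

$$K(t+1)=\{i\in K(t):P_ix_t=x_t\}\subsetneq K(t).$$

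For $J\ni j$, let $t$ be the last index with $J\subseteq K(t)$. Then $Y_Jx_l=0$ for $l<t$, while $Y_Jx_t$ is a nonzero multiple of $u_J$. Thus $u(\sum_l\varepsilon^lx_l)$ tends to $(\pm u_J)_{J\ni j}$ as $\varepsilon\downarrow0$. The $b_J$ are even, so $\Phi(u)\ge1$.

By (F5), $\Phi=\sum_a\psi_a^2$ on $X$. Both $X$ and $\Phi$ are invariant under sign changes of the individual $u_J$. Averaging over these changes, we may assume that each $\psi_a$ is even or odd in each $u_J$. Then $\psi_a(u(x))$ is a polynomial in $x$ divided by a product of integer powers of the $|Y_Jx|$. Since each $|Y_Jx|^2$ is a sum of squares,

$$w_j^e\,h=w_j^e\,\pi\sum_a\psi_a(u(x))^2$$

is a sum of squares of polynomials for all large $e$. The identity holds where $P_jx\ne x$, and hence everywhere. ∎

For fixed $d$ and $e$, the expressions (16) are affine in the coefficients of $F$, so the search for $F$ is a semidefinite feasibility problem. Convexity of $F$ need not be imposed. One feasible level shows that the asynchronous theorem of [6] applies to the family, and some level is feasible whenever the hypothesis of that theorem holds. Theorem 3 does not bound this level, so failure at finitely many levels does not disprove convergence.
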